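# Optimal Side Information for Learning Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in a linear quadratic system with $d$ states and $k$ inputs, when the learner is told something about the dynamics in advance. Revealing the $dk$ entries of the input matrix is known to reduce the regret over $T$ steps from $\sqrt T$ to $\log T$. We show that no shorter continuous description does so.

Suppose the learner receives $m<dk$ real numbers, which may be any continuous functions of the dynamics and may be tuned to the horizon. Near any stabilizable system with invertible state matrix, the best attainable regret is $\Theta(\sqrt{j\lceil j/d\rceil T})$, where $j=dk-m$ and the constants are dimension-free. If the state matrix is known, the same law holds with $d(k-r)$ in place of $dk$, where $r$ is the rank of the optimal gain. A further $b$ arbitrary bits multiply the regret by $2^{-b/j}$, up to logarithmic terms. The lower bounds rest on a Borsuk–Ulam theorem for random walks.

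## 1 Introduction

In the linear quadratic regulator (LQR), the state follows

$$x_{t+1}=Ax_t+Bu_t+w_t,$$

and the controller pays a quadratic cost for the state $x_t$ and the action $u_t$. When $A$ and $B$ are unknown, the optimal regret grows like $\sqrt T$ (Simchowitz and Foster, 2020).

Cassel, Cohen and Koren (2020) found that partial knowledge changes this rate. They obtained $O(\log^2T)$ regret when $B$ is known, and also when $A$ is known and the optimal gain has full row rank. They gave a scalar system with known $A$ and a nearly degenerate gain on which $\sqrt T$ regret remains. They asked whether polylogarithmic regret is possible under more general uncertainty.

We determine how far their assumptions can be weakened, measured by how much the learner is told. Knowing $B$ means knowing $dk$ numbers. One might hope that fewer would do if they were better chosen, such as poles, the optimal cost, parts of the optimal gain, or the output of a trained encoder. We prove that this is impossible. For every budget of continuous measurements, entries of $B$ in a suitable input basis are optimal up to a constant factor. We also determine the value of adding bits, which need not depend continuously on the system.

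### 1.1 Setup: Learning in LQR with side information

Let $x_t\in\mathbb R^d$, $u_t\in\mathbb R^k$ and $x_1=0$, and let the $w_t$ be i.i.d. $\mathcal N(0,I)$. The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q,R\succ0$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

For a stabilizable $\theta=(A,B)$, let $P_\theta$ be the Riccati solution and $K_\theta$ the optimal gain. The expected regret over $T\ge2$ steps is

$$R_T(\theta)=\mathbb E\sum_{t=1}^T\big(c_t-\operatorname{Tr}P_\theta\big).$$

Fix a stabilizable $\theta_0=(A_0,B_0)$ with $A_0$ invertible, and put $P_0=P_{\theta_0}$ and $K_0=K_{\theta_0}$. For a small radius $\rho$, we consider two classes.

- **Unknown $A$.** Here $\Theta=\{\theta:|\theta-\theta_0|\le\rho\}$. We set $\ell=k$ and $U=I_k$.
- **Known $A$.** Here $\Theta=\{(A_0,B):|B-B_0|\le\rho\}$. We set $\ell=k-\operatorname{rank}K_0$, and the columns of $U\in\mathbb R^{k\times\ell}$ are an orthonormal basis of $\ker K_0^\top$.

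Let $\vartheta$ bound the operator norms of $Q^{\pm1},R^{\pm1},A_0^{\pm1},B_0$ and $P_0$. When $A$ is known, let it also bound the norm of the pseudoinverse $K_0^+$. The radius $\rho$ and the positive constants $c,C$ depend only on $\vartheta$. Constants written $C'$ may also depend on $d$ and $k$. The values of $c,C,C'$ may change between occurrences. For example, $A_0=I/2$, $B_0=0$ and identity costs give $\vartheta=2$ in all dimensions.

*Side information* consists of a continuous map $F:\Theta\to\mathbb R^m$ and an arbitrary map $G:\Theta\to\{0,1\}^b$. A learner receives $F(\theta)$ and $G(\theta)$. It then chooses each $u_t$ as a measurable function of $x_1,\dots,x_t$ and an independent random seed. Define

$$V_T(m,b)=\inf_{F,\,G,\,\text{learner}}\ \sup_{\theta\in\Theta}R_T(\theta).$$

All three objects in the infimum may depend on $T$.

### 1.2 Main results

We begin with real measurements alone.

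**Theorem 1.** *Let $A$ be unknown. If $m\ge dk$, then $V_T(m,0)\le C'\log T$. If $j=dk-m\ge1$, then for all $T\ge C'$,*

$$c\sqrt{j\lceil j/d\rceil\,T}\ \le\ V_T(m,0)\ \le\ C\sqrt{j\lceil j/d\rceil\,T}.$$

When $A$ is known, each unit of rank missing from the optimal gain has to be made up by exactly $d$ measurements.

**Theorem 2.** *Let $A$ be known. Then Theorem 1 holds with $d(k-\operatorname{rank}K_0)$ in place of $dk$.*

Our last result allows measurements and bits together.

**Theorem 3.** *In either class, let $j=d\ell-m\ge1$ and $s=1+b/j$. If $T\,4^{-b/j}\ge C(d^2+dk^2+s)$, then*

$$c\,2^{-b/j}\sqrt{j\Big\lceil \frac{j}{sd}\Big\rceil T}\ \le\ V_T(m,b)\ \le\ C\,2^{-b/j}\sqrt{s\,j\Big\lceil \frac jd\Big\rceil T}+C'\log T.$$

All the upper bounds are attained by one efficient algorithm, for which $F$ lists entries of $BU$.

### 1.3 Discussion

The three theorems of Cassel et al. correspond to boundary cases of this picture. Known $B$ is the case $m=dk$ of Theorem 1. Their non-degeneracy condition is the case $\operatorname{rank}K_0=k$ of Theorem 2. Their lower bound is the case $d=k=1$, $B_0=0$, $m=0$ of Theorem 2.

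For $b=0$, our hard systems converge to $\theta_0$ as $T$ grows. Since invertible matrices are dense, $dk-1$ measurements leave $\Omega(\sqrt T)$ regret on every nonempty open set of stabilizable systems. Near $B_0=0$, this holds even if all of $A$ is revealed as well.

Theorem 3 says that $j$ more bits roughly halve the regret. In fixed dimensions and for $0<\alpha<1/2$, regret $O(T^\alpha)$ takes

$$j\big(\tfrac12-\alpha\big)\log_2T+O(\log\log T)$$

bits. The same count with $\alpha=0$ applies to polylogarithmic regret. The leading terms in Theorem 3 differ by a factor $O(s)$, and by $O(\sqrt s)$ in fixed dimensions. We do not close this gap when $b/j$ is unbounded.

Both restrictions on $F$, continuity and being fixed in advance, are needed. One discontinuous real number can encode $\theta$. Moreover, $O(\log N)$ *adaptively chosen* continuous measurements recover a vector in $\mathbb R^N$ to any precision (Krieg, Novak and Ullrich, 2024). So counting parameters does not by itself give Theorem 1.

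### 1.4 Related work

Jedra and Proutiere (2022) improved the upper bounds of Cassel et al. to $O(\log T)$. Faradonbeh, Tewari and Michailidis (2020) and Vignola, Zeilinger and Lee (2026) obtain polylogarithmic regret under identifiability conditions. Lee, Rantzer and Matni (2024) show that slightly wrong structural knowledge adds regret proportional to $T$ times the squared error. Our upper bound follows the same principle, and uses modulo quantization in the manner of Wyner and Ziv (1976).

On the lower-bound side, the rate $k\sqrt{dT}$ at $m=b=0$ is due to Simchowitz and Foster (2020). We use their perturbations $(A_0-\Delta K_0,B_0+\Delta)$, which go back to Polderman (1986). Ziemann and Sandberg (2021, 2025) derive $\sqrt T$ bounds from singular Fisher information. Liu (2026a) characterizes local logarithmic regret for affine families, and Liu (2026b) classifies the rates on fixed compact affine families.

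These works already give $\Omega(\sqrt T)$ for a fixed *linear* $F$ with $m<d\ell$. They do not cover our setting. The level sets of a continuous $F$ need not have tangent spaces, and even a smooth $F$ can be chosen to oscillate on scales far below $T^{-1/4}$. To our knowledge, the bound over all continuous $F$, its sharp dependence on $m$, and the trade-off with bits are new.

DeVore, Howard and Micchelli (1989) used the Borsuk–Ulam theorem to bound continuous encoders. That theorem gives two indistinguishable systems, whereas we need a number exponential in $j$. We adapt the binary-tree symmetry argument from Gromov's waist theorem (Gromov, 2003; Memarian, 2011), with random walks in place of convex partitions.

## 2 Preliminaries

### 2.1 Linear Quadratic Control

Write $P=P_\theta$, $K=K_\theta$ and $M=A+BK$. The Riccati equations read

$$P=Q+K^\top RK+M^\top PM,\qquad RK+B^\top PM=0.\tag{1}$$

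For $\Delta\in\mathbb R^{d\times k}$, let $\theta[\Delta]=(A_0-\Delta K_0,\,B_0+\Delta)$ and $K_\Delta=K_{\theta[\Delta]}$. This system evolves as

$$x_{t+1}=A_0x_t+B_0u_t+\Delta z_t+w_t,\qquad z_t=u_t-K_0x_t.\tag{2}$$

Thus playing $K_0$ reveals nothing about $\Delta$. The next two lemmas are standard in substance. Appendix D proves them with the constants we need.

**Lemma 4.** *For $\rho$ small enough, the following hold for all $\theta=(A,B)$ and $\theta'$ within distance $\rho$ of $\theta_0$.*

1. *$\|P_\theta\|,\|K_\theta\|\le C$ and $|K_\theta-K_{\theta'}|\le C|\theta-\theta'|$.*
2. *The matrix $L=A+BK_{\theta'}$ satisfies $L^\top P_0L\preceq(1-c)P_0$. Hence $\|L^i\|^2\le C(1-c)^i$.*
3. *If $|\Delta|,|\Delta'|\le c$, then $|\theta[\Delta]-\theta_0|\le\rho$ and $|K_\Delta-K_{\Delta'}|\ge c|\Delta-\Delta'|$.*

**Lemma 5.** *For any learner and any $\theta\in\Theta$,*

$$c\sum_{t=1}^{T-1}\mathbb E|u_t-K_\theta x_t|^2-Cd\ \le\ R_T(\theta)\ \le\ C\sum_{t=1}^{T}\mathbb E|u_t-K_\theta x_t|^2.$$

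### 2.2 Information and concentration bounds

Information is measured in nats. The Donsker–Varadhan inequality states that, for probability laws $\mathbf P,\mathbf Q$ and bounded measurable $h$,

$$\mathbb E_{\mathbf P}h\ \ge\ -\log\mathbb E_{\mathbf Q}e^{-h}-\mathrm{KL}(\mathbf P\|\mathbf Q).\tag{3}$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard Gaussian vector $g$, a square matrix $Z$ and $u>0$,

$$\mathbb P\big(|g^\top Zg-\operatorname{Tr}Z|\ge u\big)\le2\exp\big(-c\min\{u^2/|Z|^2,\ u/\|Z\|\}\big),\tag{4}$$

with an absolute constant $c$.

## 3 Proofs and Algorithms

Theorems 1–3 follow from the upper bound in Theorem 6 and the lower bound in Theorem 11. When $b=0$, $j\ge1$ and $T\ge C'$, the term $C'\log T$ is absorbed into the leading term. Supporting lemmas are proved in Appendices A–C.

### 3.1 Upper Bound for Partially Revealed $B$

Let $Y=BU\in\mathbb R^{d\times\ell}$. Suppose first that $j=d\ell-m\ge1$, and put $q=\lceil j/d\rceil$ and $\beta=\lfloor b/j\rfloor$.

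The map $F$ lists $m$ entries of $Y$, chosen so that the $j$ missing entries lie in the first $q$ columns. For each missing entry $y$, the map $G$ gives the residue $\lfloor y/\varepsilon\rfloor\bmod2^\beta$. No bits are spent on the leading digits of $y$, which the learner finds by exploring.

> **Algorithm 1.** Parameters: $n$ and $\varepsilon$.
>
> 1. *Warm-up.* For $t=1,\dots,n$, play $u_t=K_0x_t+U\zeta_t$. The first $q$ coordinates of $\zeta_t$ are independent standard Gaussians and the others are zero. Set $\tilde Y=\frac1n\sum_{t\le n}x_{t+1}\zeta_t^\top$.
> 2. *Decoding.* Copy the revealed entries into a matrix $\hat Y$. For a missing entry with estimate $\tilde y$ and residue $g$, let $\hat y$ be a point of $\varepsilon(g+2^\beta\mathbb Z)$ nearest to $\tilde y$. If $\beta<2$, take $\hat y=\tilde y$ instead.
> 3. *Main loop.* Start with $K=K_0$. In phase $i=0,1,\dots$:
>    - Play $u_t=Kx_t$ for $2^i$ steps.
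>    - Let $\hat L$ minimize $\sum|x_{t+1}-Lx_t|^2$ over these steps.
>    - Let $\hat\theta$ minimize $|A'+B'K-\hat L|^2+|B'U-\hat Y|^2$ over $(A',B')\in\Theta$.
>    - Set $K=K_{\hat\theta}$.

If $m\ge d\ell$, we reveal $\hat Y=Y$ and skip the first two steps.

**Theorem 6.** *If $m\ge d\ell$, Algorithm 1 has regret at most $C'\log T$ on $\Theta$. Otherwise, suppose $b\le j\log_2T$, let $s=1+b/j$, and set*

$$n=\Big\lceil\max\big\{s,\ 2^{-b/j}\sqrt{sjT/q}\big\}\Big\rceil,\qquad\varepsilon=C_1\,2^{-\beta}\sqrt{s/n},$$

*where $C_1=C_1(\vartheta)$ is large enough. Then the regret on $\Theta$ is at most $C\,2^{-b/j}\sqrt{sjqT}+C'\log T$.*

The proof uses one estimate for the decoding step and one for the main loop.

**Lemma 7.** *$\mathbb E|\hat Y-Y|^2\le C\,4^{-b/j}sj/n$.*

**Lemma 8.** *At all times $\mathbb E|x_t|^2\le C'$. The gain $K$ played in phase $i$ satisfies*

$$\mathbb E|K-K_\theta|^2\le C\,\mathbb E|\hat Y-Y|^2+C'2^{-i}.$$

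**Proof of Theorem 6.** By Lemma 5 it suffices to bound $\sum_t\mathbb E|u_t-K_\theta x_t|^2$.

During the warm-up, $x_t$ is centered with covariance at most $CI$, by Lemma 4(2). Each step therefore contributes at most $C|K_0-K_\theta|^2+q\le Cq$.

Now let phase $i$ start at time $\tau$. Given the past, $x_t$ equals $(A+BK)^{t-\tau}x_\tau$ plus a centered Gaussian with covariance at most $CI$. By Lemma 8, the phase contributes at most

$$C2^i\,\mathbb E|K-K_\theta|^2+C\,\mathbb E|x_\tau|^2\le C2^i\,\mathbb E|\hat Y-Y|^2+C'.$$

Only phases with $2^i\le T$ begin. Hence

$$R_T(\theta)\le Cnq+CT\,\mathbb E|\hat Y-Y|^2+C'\log T.$$

If $m\ge d\ell$, the first two terms are absent. Otherwise, apply Lemma 7, the choice of $n$, and $s\le1+\log_2T$. ∎

### 3.2 Lower Bound for Level Sets of Continuous Maps

The kernel of a linear map $\mathbb R^N\to\mathbb R^m$ contains a cube of dimension $j=N-m$. We show that a continuous map has a similar structure in one of its level sets, provided that each edge direction may depend on the earlier signs.

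Fix an integer $S\ge1$ and step sizes $h_1,\dots,h_S>0$. View the sign strings $\sigma$ of length $|\sigma|<Sj$ as the internal nodes of a binary tree, and label each with a unit vector $v_\sigma\in\mathbb R^N$. The $Sj$ labels on a root-to-leaf path split into $S$ consecutive blocks of $j$. Call the labeling *admissible* if every such block, on every path, is orthonormal. Each leaf $\epsilon\in\{\pm1\}^{Sj}$ determines the endpoint

$$\xi_\epsilon=\sum_{l=1}^{Sj}h_{\lceil l/j\rceil}\,\epsilon_l\,v_{(\epsilon_1,\dots,\epsilon_{l-1})}.$$

**Lemma 9.** *Let $f:\mathbb R^N\to\mathbb R^m$ be continuous, with $j=N-m\ge1$. For some admissible labeling, $f(\xi_\epsilon)$ is the same for all leaves $\epsilon$.*

For $S=j=1$ this is the Borsuk–Ulam theorem. With many small steps, a random endpoint is as spread out as a $j$-dimensional Gaussian.

**Theorem 10.** *Let $f$ map the closed unit ball of $\mathbb R^N$ continuously to $\mathbb R^m$, with $j=N-m\ge1$, and let $0<\eta<1$. There is a finitely supported probability measure $\mu$ on a single level set of $f$ such that*

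$$\int\exp\big(-j|x-y|^2/\eta^2\big)\,d\mu(x)\le3\eta^j\qquad\text{for all }y\in\mathbb R^N.$$

In particular, covering that level set takes at least $\frac13(e\eta)^{-j}$ balls of radius $\eta$, whatever the ambient dimension.

**Proof.** Extend $f$ to $\mathbb R^N$ by composing it with the projection onto the ball. For an integer $S$ to be chosen, set

$$a=1-\eta^{2/S},\qquad\lambda_i=j(1-a)^{-i},\qquad h_i^2=\frac{a}{2\lambda_i}.$$

Take the labeling from Lemma 9, and let $\xi$ be the endpoint of a uniformly random leaf.

Fix $y$ and condition on the first $i-1$ blocks of signs. Let $x$ be the current partial sum minus $y$. Block $i$ adds $\omega=h_i\sum_{p=1}^j\epsilon_pv_p$, where the $v_p$ are orthonormal and each depends only on earlier signs. Therefore

$$|x+\omega|^2=|x|^2+jh_i^2+2h_i\sum_p\epsilon_p\langle x,v_p\rangle,\qquad\sum_p\langle x,v_p\rangle^2\le|x|^2.$$

Since $\cosh u\le e^{u^2/2}$, averaging over one sign at a time gives, for every real $\gamma$,

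$$\mathbb E\exp\Big(\gamma\sum_p\epsilon_p\langle x,v_p\rangle-\frac{\gamma^2}2\sum_p\langle x,v_p\rangle^2\Big)\le1.$$

Taking $\gamma=-2\lambda_ih_i$, we obtain

$$\mathbb E\,e^{-\lambda_i|x+\omega|^2}\le e^{-j\lambda_ih_i^2}\,e^{-\lambda_i(1-2\lambda_ih_i^2)|x|^2}=e^{-ja/2}\,e^{-\lambda_{i-1}|x|^2}.$$

Iterate from $i=S$ down to $i=1$. As $\lambda_S=j/\eta^2$, this gives

$$\mathbb E\exp\big(-j|\xi-y|^2/\eta^2\big)\le e^{-jaS/2}.$$

The right side tends to $\eta^j$ as $S\to\infty$. Choose $S$ so that it is at most $\frac32\eta^j$.

The steps are martingale differences, so

$$\mathbb E|\xi|^2=j\sum_{i=1}^Sh_i^2=\frac a2\sum_{i=1}^S(1-a)^i\le\frac12.$$

Hence $\mathbb P(|\xi|\le1)\ge1/2$. The law of $\xi$ conditioned on $|\xi|\le1$ is the required $\mu$. ∎

### 3.3 Lower Bound for Arbitrary Side Information

**Theorem 11.** *Let $j=d\ell-m\ge1$, $s=1+b/j$ and $\kappa=j\lceil j/(sd)\rceil$. Suppose $T\,4^{-b/j}\ge C_2(d^2+dk^2+s)$, where $C_2=C_2(\vartheta)$ is large enough. Then every $F$, $G$ and learner satisfy*

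$$\sup_{\theta\in\Theta}R_T(\theta)\ge c\,2^{-b/j}\sqrt{\kappa T}.$$

We first construct a random system. For a small constant $c_1=c_1(\vartheta)\le1$, define

$$\eta=e^{-4}\,2^{-b/j},\qquad\delta^4=\frac{c_1\kappa}{T\eta^2},\qquad\Lambda=T\eta^2\delta^2=\eta\sqrt{c_1\kappa T}.$$

Then $\delta^2\Lambda=c_1\kappa$. We choose $C_2$ after $c_1$. Since $\kappa\le dk^2$, a large $C_2$ makes $\delta$ and $d/\Lambda$ smaller than any prescribed constant, and ensures $T\eta^2\ge2s$.

The subspace $\{XU^\top:X\in\mathbb R^{d\times\ell}\}$ has dimension $d\ell$. Every $\Delta$ in it with $|\Delta|\le\delta$ satisfies $\theta[\Delta]\in\Theta$. When $A$ is known, this uses $U^\top K_0=0$.

Apply Theorem 10 on this subspace to $x\mapsto F(\theta[\delta x])$, and draw $\Delta$ so that $\Delta/\delta\sim\mu$. The true system is $\theta[\Delta]$. The value of $F$ is now constant, so $u_t$ is a function of

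$$H_t=\big(G(\theta[\Delta]),\ \text{seed},\ x_1,\dots,x_t\big).$$

All expectations below include $\Delta$. Define

$$\hat\Delta_t=\mathbb E[\Delta\mid H_t],\qquad e_t^2=\mathbb E|\Delta-\hat\Delta_t|^2,$$

$$\mathcal L=\sum_{t=1}^{T-1}\mathbb E|u_t-K_\Delta x_t|^2,\qquad\mathcal I=I(\Delta;H_{T-1}\mid H_1).$$

The errors $e_t$ are nonincreasing and at most $\delta$. The information $\mathcal I$ is finite, because $\Delta$ has finite support.

The first lemma shows that the learner pays for its remaining uncertainty at every step.

**Lemma 12.** *$\sum_{t=1}^{T-2}e_t^2\le C(\mathcal L+\delta^2\mathcal I)$.*

For the other two, take times $1=\tau_0<\dots<\tau_p=T-1$. For $0\le i<p$, put $n_i=\tau_{i+1}-\tau_i$ and $W_i=\sum_{\tau_i\le t<\tau_{i+1}}|z_t|^2$. The information gained in a window is limited by the excitation $W_i$.

**Lemma 13.** *For each $i<p$,*

$$I(\Delta;H_{\tau_{i+1}}\mid H_{\tau_i})\le\min\Big\{\tfrac12\,\mathbb E\big[|\Delta-\hat\Delta_{\tau_i}|^2W_i\big],\ \ e_{\tau_i}\sqrt{d\,\mathbb EW_i}\Big\}.$$

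Optimal play supplies excitation of order $\delta^2$ per step. Anything more has to be paid for in regret.

**Lemma 14.** *There are nonnegative random variables $W_i',W_i''$ with $W_i\le W_i'+W_i''$ and*

$$\mathbb E[W_i'\mid\Delta,H_{\tau_i}]\le C\delta^2n_i,\qquad\sum_{i<p}\mathbb EW_i''\le C(\mathcal L+p\delta^2).$$

**Proof of Theorem 11.** By Lemma 5, the worst-case regret is at least $c\mathcal L-Cd$. Since $d/\Lambda$ is small, it suffices to prove $\mathcal L\ge c\Lambda$. We may therefore assume $\mathcal L\le\Lambda$.

*The trajectory carries at most $j$ nats.* For $i\ge1$, take $\tau_i=\min\{2^{i-1}\lceil T\eta^2\rceil,\,T-1\}$, stopping when $T-1$ is reached. Then $p\le2+\log_2\eta^{-2}\le14s$, so $p\delta^2\le7\Lambda$.

The first window satisfies $n_0e_1^2\le\Lambda$. For $1\le i<p$, we have $n_i\le\tau_i$, and monotonicity gives

$$\tau_ie_{\tau_i}^2\le2\sum_{\tau_i/2<t\le\tau_i}e_t^2.$$

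These ranges of $t$ are disjoint and lie in $[1,T-2]$. By Lemma 12,

$$\sum_{i<p}n_ie_{\tau_i}^2\le C(\Lambda+\delta^2\mathcal I).\tag{5}$$

Now sum the first bound of Lemma 13 over the windows. Using Lemma 14, $|\Delta-\hat\Delta_t|\le2\delta$ and (5), we get

$$\mathcal I\le C\delta^2\sum_in_ie_{\tau_i}^2+2\delta^2\sum_i\mathbb EW_i''\le C\delta^2\Lambda+C\delta^4\mathcal I.$$

As $\delta$ is small,

$$\mathcal I\le C\delta^2\Lambda=Cc_1\kappa.\tag{6}$$

The right side of (5) is thus at most $C\Lambda$, and Lemma 14 gives $\sum_ie_{\tau_i}^2\,\mathbb EW_i\le C\delta^2\Lambda$. The second bound of Lemma 13 and the Cauchy–Schwarz inequality then yield

$$\mathcal I\le\Big(dp\sum_ie_{\tau_i}^2\,\mathbb EW_i\Big)^{1/2}\le C\sqrt{c_1sd\kappa}.\tag{7}$$

If $j\le sd$, then $\kappa=j$ and we use (6). Otherwise $\kappa\le2j^2/(sd)$ and we use (7). In both cases, $\mathcal I\le j$ for $c_1$ small enough.

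*The learner cannot locate $\Delta$.* The seed is independent of $\Delta$, so $I(\Delta;H_1)\le b\log2$. Fix $t\le T-1$. Apply (3) to the joint law of $(\Delta,H_t)$ and the product of its marginals, with $h=j|\Delta-\hat\Delta_t|^2/(\eta\delta)^2$. By Theorem 10,

$$\frac{je_t^2}{\eta^2\delta^2}\ge j\log\frac1\eta-\log3-b\log2-\mathcal I=4j-\log3-\mathcal I\ge j.$$

Hence $e_t\ge\eta\delta$ for all $t\le T-1$. Finally, Lemma 12 and (6) give

$$\Lambda/2\le(T-2)\eta^2\delta^2\le C\mathcal L+C\delta^4\Lambda.$$

Since $\delta$ is small, $\mathcal L\ge c\Lambda$. ∎

## A Algorithm 1 Proofs

**Proof of Lemma 7.** Fix a missing entry $y=Y_{il}$. The sequences $((x_{t+1})_i)_{t\le n}$ and $((\zeta_t)_l)_{t\le n}$ are linear images of the standard Gaussian vector that collects all warm-up noise. By Lemma 4(2), both linear maps have operator norm at most $C$.

Thus $n\tilde y$ is a Gaussian quadratic form with mean $ny$, whose matrix has norm at most $C$ and rank at most $n$. By (4),

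$$\mathbb P(|\tilde y-y|\ge u)\le2e^{-cn\min\{u^2,u\}},\qquad\text{and hence}\qquad\mathbb E(\tilde y-y)^4\le C/n^2.\tag{8}$$

If $\beta<2$, then $4^{-b/j}\ge1/16$ and the lemma follows.

Let $\beta\ge2$, and put $y^-=\varepsilon\lfloor y/\varepsilon\rfloor$ and $u=2^{\beta-2}\varepsilon\ge\varepsilon$. If $\hat y=y^-$, the error is at most $\varepsilon$. Otherwise $|\tilde y-y^-|\ge2u$, so $|\tilde y-y|\ge u$ and

$$|\hat y-y|\le|y^--\tilde y|+|\tilde y-y|\le3|\tilde y-y|.$$

We have $u=(C_1/4)\sqrt{s/n}$ and $n\ge s$. For large $C_1$, (8) gives $\mathbb P(|\tilde y-y|\ge u)\le16^{-s}$. By Cauchy–Schwarz,

$$\mathbb E(\hat y-y)^2\le\varepsilon^2+C4^{-s}/n\le C4^{-b/j}s/n.$$

Sum over the $j$ missing entries. ∎

**Proof of Lemma 8.** Every gain used is $K_{\theta'}$ for some $\theta'\in\Theta$. Lemma 4(2) gives

$$\mathbb E\,x_{t+1}^\top P_0x_{t+1}\le(1-c)\,\mathbb E\,x_t^\top P_0x_t+C',$$

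which proves the first claim.

Consider a phase with gain $K$, start $\tau$ and length $\nu\ge4$, and let $L=A+BK$. Then

$$\sum_{t=\tau}^{\tau+\nu-1}x_tx_t^\top\succeq\sum_{t=\tau}^{\tau+\nu-2}\big(w_tw_t^\top+Lx_tw_t^\top+w_tx_t^\top L^\top\big).$$

The right side is $(\nu-1)I$ plus a martingale with second moment at most $C'\nu$. By Chebyshev's inequality, the left side is at least $\nu I/2$ except with probability $C'/\nu$. On that event, $|\hat L-L|\le\frac2\nu|\sum_tw_tx_t^\top|$, and this sum also has second moment at most $C'\nu$. Therefore

$$\mathbb E\min\{1,|\hat L-L|^2\}\le C'/\nu.\tag{9}$$

Next, any difference $(E_A,E_B)$ of two elements of $\Theta$ satisfies

$$|(E_A,E_B)|\le C\big(|E_A+E_BK|+|E_BU|\big).\tag{10}$$

When $A$ is unknown, this follows from $U=I$ and $\|K\|\le C$. When $A$ is known, $E_A=0$ and $I=UU^\top+K_0K_0^+$, so

$$|E_B|\le|E_BU|+\vartheta|E_BK|+\vartheta\|K-K_0\|\,|E_B|.$$

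The last term is at most $|E_B|/2$ for small $\rho$.

The true system is feasible in the problem defining $\hat\theta$. By (10), $|\hat\theta-\theta|\le C(|\hat L-L|+|\hat Y-Y|)$. Also $|\hat\theta-\theta|\le2\rho$. Now (9) and Lemma 4(1) give the second claim for the next phase. The first three phases are covered by increasing $C'$. ∎

## B Level Set Proofs

We use a standard consequence of mod 2 intersection theory (Guillemin and Pollack, 1974, Chapter 2). Consider a smooth vector bundle over a closed manifold, with rank equal to the dimension of the manifold. If some smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero.

**Proof of Lemma 9.** Put $p(\sigma)=|\sigma|\bmod j$. A labeling is admissible exactly when each $v_\sigma$ is a unit vector orthogonal to the labels of its $p(\sigma)$ nearest proper ancestors. Given its ancestors, $v_\sigma$ ranges over a sphere of dimension $N-1-p(\sigma)\ge m$.

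The set $X$ of admissible labelings is therefore an iterated sphere bundle. It is a closed manifold of the same dimension as

$$E=\bigoplus_\sigma\mathbb R^{N-1-p(\sigma)}.$$

*The symmetry.* Let $\Gamma$ be the automorphism group of the rooted tree. An element $g$ is specified by one sign $\chi_g(\sigma)$ for each internal node, through

$$g(\sigma,\pm1)=(g\sigma,\pm\chi_g(\sigma)).$$

Let $\Gamma$ act on both $X$ and $E$ by $(gv)_{g\sigma}=\chi_g(\sigma)v_\sigma$. This action permutes the endpoints: $\xi_{g\epsilon}(gv)=\xi_\epsilon(v)$.

The action on $X$ is free. Indeed, if $g$ is not the identity, take a shortest $\sigma$ with $\chi_g(\sigma)=-1$. Then $g\sigma=\sigma$, so $(gv)_\sigma=-v_\sigma\ne v_\sigma$. Equivariant maps $X\to E$ are thus sections of the vector bundle $(X\times E)/\Gamma$ over the closed manifold $X/\Gamma$.

*A section with one zero.* Let $\Psi_\sigma(v)$ consist of the last $N-1-p(\sigma)$ coordinates of $v_\sigma$. The map $\Psi$ is smooth and equivariant. Write $\mathbf e_1,\dots,\mathbf e_N$ for the standard basis. By induction within each block, $\Psi(v)=0$ exactly when $v_\sigma=\pm\mathbf e_{p(\sigma)+1}$ for all $\sigma$. There are $|\Gamma|$ such labelings, so they form a single orbit.

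These zeros are nondegenerate. Let $\dot v$ be a tangent vector at one of them that lies in the kernel of $d\Psi$. Then $\dot v_\sigma$ lies in the span of $\mathbf e_1,\dots,\mathbf e_{p(\sigma)+1}$. Suppose inductively that $\dot v$ vanishes at the proper ancestors of $\sigma$. Differentiating the orthonormality relations shows that $\dot v_\sigma$ is also orthogonal to this span. Hence $\dot v=0$.

It follows that every continuous equivariant map $X\to E$ has a zero.

*The section defined by $f$.* Set

$$\Phi_\sigma(v)=\sum_{\text{leaves }\epsilon\text{ below }\sigma}\epsilon_{|\sigma|+1}\,f(\xi_\epsilon(v))\ \in\ \mathbb R^m\subseteq\mathbb R^{N-1-p(\sigma)}.$$

This map is continuous, and $\Phi_{g\sigma}(gv)=\chi_g(\sigma)\Phi_\sigma(v)$. So it vanishes at some $v$. For that labeling, the two child subtrees of every node have equal sums of $f(\xi_\epsilon)$. Descending from the root, each $f(\xi_\epsilon)$ equals $2^{-Sj}$ times the total sum. ∎

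## C Lower Bound Proofs

**Proof of Lemma 12.** Fix $2\le t\le T-1$. We extend the law of $(\Delta,H_t)$ by a variable $\Delta'$, drawn with fresh randomness, in two ways:

- under $\mathbf P$, from the posterior of $\Delta$ given $H_t$;
- under $\mathbf Q$, from the posterior of $\Delta$ given $H_{t-1}$.

Then $\mathrm{KL}(\mathbf P\|\mathbf Q)=I(\Delta;H_t\mid H_{t-1})$. Put $D=K_\Delta-K_{\Delta'}$ and

$$\varphi=|D|^2\Big(1-\exp\Big(-\frac{|Dx_t|^2}{2|D|^2}\Big)\Big),$$

with $\varphi=0$ if $D=0$. By Lemma 4(1), $0\le\varphi\le\bar\varphi$ for some $\bar\varphi=C\delta^2$.

Under $\mathbf P$, the pairs $(\Delta,H_t)$ and $(\Delta',H_t)$ have the same law, and $u_t$ is a function of $H_t$. Hence

$$\mathbb E_{\mathbf P}\varphi\le\tfrac12\mathbb E_{\mathbf P}|Dx_t|^2\le2\,\mathbb E|u_t-K_\Delta x_t|^2.$$

Under $\mathbf Q$, given $(\Delta,\Delta',H_{t-1})$, the state $x_t$ is Gaussian with identity covariance. For any such Gaussian $x$, whatever its mean, and any matrix $Z$ with $|Z|=1$,

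$$\mathbb E\,e^{-|Zx|^2/2}\le\det(I+ZZ^\top)^{-1/2}\le2^{-1/2}.$$

Together with Lemma 4(3), this gives

$$\mathbb E_{\mathbf Q}\varphi\ge\tfrac14\mathbb E_{\mathbf Q}|D|^2\ge c\,\mathbb E_{\mathbf Q}|\Delta-\Delta'|^2=2c\,e_{t-1}^2.$$

Apply (3) with $h=\varphi/\bar\varphi$. Since $e^{-h}\le1-h/2$ on $[0,1]$, we get $\mathbb E_{\mathbf Q}\varphi\le2\mathbb E_{\mathbf P}\varphi+2\bar\varphi\,\mathrm{KL}(\mathbf P\|\mathbf Q)$. Therefore

$$e_{t-1}^2\le C\,\mathbb E|u_t-K_\Delta x_t|^2+C\delta^2I(\Delta;H_t\mid H_{t-1}).$$

Sum over $t$ and use the chain rule. ∎

**Proof of Lemma 13.** Condition on $H_{\tau_i}$, which fixes the bits and the seed, and write $\hat\Delta=\hat\Delta_{\tau_i}$. For any $Z\in\mathbb R^{d\times k}$, let $\mathbf P_Z$ be the law of the next $n_i$ states when the learner continues on $\theta[Z]$. By (2) and the chain rule,

$$\mathrm{KL}(\mathbf P_\Delta\|\mathbf P_Z)=\tfrac12\,\mathbb E_{\mathbf P_\Delta}\sum_{\tau_i\le t<\tau_{i+1}}|(\Delta-Z)z_t|^2.$$

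The conditional information is at most $\mathbb E\,\mathrm{KL}(\mathbf P_\Delta\|\mathbf Q)$ for any law $\mathbf Q$ that depends only on $H_{\tau_i}$. Taking $\mathbf Q=\mathbf P_{\hat\Delta}$ gives the first bound.

For the second, we use Gaussian smoothing as in Kakade and Ng (2004). Let $\mathbf Q$ be the mixture of $\mathbf P_Z$ over $Z\sim\mathcal N(\hat\Delta,\gamma^2I)$. Compare two joint laws of a matrix $Z$ and a path:

- $Z\sim\mathcal N(\Delta,\gamma^2I)$, with an independent path from $\mathbf P_\Delta$;
- $Z\sim\mathcal N(\hat\Delta,\gamma^2I)$, with a path from $\mathbf P_Z$.

Their path marginals are $\mathbf P_\Delta$ and $\mathbf Q$. Under the first law, $\mathbb E|(\Delta-Z)z|^2=\gamma^2d|z|^2$ for every fixed $z$. By data processing,

$$\mathbb E\,\mathrm{KL}(\mathbf P_\Delta\|\mathbf Q)\le\frac{e_{\tau_i}^2}{2\gamma^2}+\frac{\gamma^2d}{2}\,\mathbb EW_i.$$

Take the infimum over $\gamma>0$. ∎

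**Proof of Lemma 14.** Write $(A,B)=\theta[\Delta]$, $M=A+BK_\Delta$, $D=K_\Delta-K_0$ and $r_t=u_t-K_\Delta x_t$. Then $|D|\le C\delta$. For $t$ in window $i$,

$$z_t=r_t+D\sum_{l<t}M^{t-1-l}Br_l+D\sum_{l<\tau_i}M^{t-1-l}w_l+D\sum_{\tau_i\le l<t}M^{t-1-l}w_l.$$

So $|z_t|^2$ is at most four times the sum of the squared norms of these four terms. Let $W_i'$ collect the contribution of the last term over the window, and $W_i''$ that of the other three.

The noise in the last term is independent of $(\Delta,H_{\tau_i})$. By Lemma 4(2), that term has conditional second moment at most $C\delta^2$. This proves the bound on $W_i'$.

Since $\sum_l\|M^l\|\le C$, Young's convolution inequality bounds the expected contribution of the first two terms, over all windows, by $C\mathcal L$. The third term has second moment at most $C\delta^2(1-c)^{t-\tau_i}$, so it contributes at most $C\delta^2$ per window. ∎

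## D Technical Lemmas

**Proof of Lemma 4.** Let $M_0=A_0+B_0K_0$. By (1), $\|K_0\|\le C$ and $M_0^\top P_0M_0\preceq P_0-Q$. Hence

$$L^\top P_0L\preceq(1-c)P_0\qquad\text{whenever }\|L-M_0\|\le c.\tag{11}$$

For small $\rho$ this applies to $L=A+BK_0$. So $\theta$ is stabilizable, and optimality gives

$$P_\theta\preceq\sum_{i\ge0}(L^i)^\top(Q+K_0^\top RK_0)L^i\preceq CI.$$

By (1) again, $\|K_\theta\|\le C$, and the optimal closed loop $M$ satisfies $\|M^i\|^2\le C(1-c)^i$.

The stabilizing Riccati solution is smooth in $\theta$, by the implicit function theorem. Differentiate (1) in a direction $(\dot A,\dot B)$, and put $E=\dot A+\dot BK$. This gives

$$\dot P=M^\top\dot PM+E^\top PM+M^\top PE,$$

$$\dot K=-(R+B^\top PB)^{-1}\big(\dot B^\top PM+B^\top\dot PM+B^\top PE\big).$$

Thus $|\dot P|\le C|E|$ and $|\dot K|\le C|(\dot A,\dot B)|$. Integrating along segments shows that $P$, $K$ and $M$ are $C$-Lipschitz in $\theta$, which proves part 1. Part 2 follows from (11) after shrinking $\rho$.

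For part 3, differentiate at $\theta[\Delta]$ in the direction $(-\dot\Delta K_0,\dot\Delta)$. Now $E=\dot\Delta(K_\Delta-K_0)$, so

$$\big|\dot K+(R+B_0^\top P_0B_0)^{-1}\dot\Delta^\top P_0M_0\big|\le C|\Delta|\,|\dot\Delta|.$$

By (1), $A_0=(I+B_0R^{-1}B_0^\top P_0)M_0$, and hence $\|M_0^{-1}\|\le C$. The fixed linear map $\dot\Delta\mapsto(R+B_0^\top P_0B_0)^{-1}\dot\Delta^\top P_0M_0$ therefore has smallest singular value at least $c$. Integrating from $\Delta'$ to $\Delta$ proves the claim when both are small enough. ∎

**Proof of Lemma 5.** We may assume that all states and actions up to time $T$ have finite second moments. Otherwise both $R_T(\theta)$ and the upper bound are infinite. Put $J=\operatorname{Tr}P$, $y_t=\mathbb E\,x_t^\top Px_t$ and

$$a_t=\mathbb E\,(u_t-Kx_t)^\top(R+B^\top PB)(u_t-Kx_t).$$

Completing the square with (1) gives $\mathbb Ec_t-J=a_t+y_t-y_{t+1}$. Since $y_1=0$,

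$$R_T(\theta)=\sum_{t=1}^Ta_t-y_{T+1}.$$

As $cI\preceq R+B^\top PB\preceq CI$, the upper bound follows.

For the lower bound, let $\lambda=\lambda_{\min}(Q)/\|P\|\in[c,1]$. Then $\mathbb Ec_t\ge\lambda y_t$, so $y_{t+1}\le(1-\lambda)y_t+a_t+J$. Unrolling this recursion gives

$$y_{T+1}\le a_T+(1-\lambda)\sum_{t<T}a_t+J/\lambda.$$

Thus $R_T(\theta)\ge\lambda\sum_{t<T}a_t-J/\lambda$, and $J\le Cd$. ∎
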